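\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title[Optimal complexity of coordinatewise stationarity]{Coordinatewise Stationarity Over Sparse Symmetric Sets: All Accumulation Points and Optimal Global Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 90C30; Secondary 90C60, 90C27, 65K05}
\keywords{Cardinality-constrained optimization, randomized optimization, coordinatewise stationarity, global convergence, oracle complexity}

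\begin{abstract}
We consider the minimization of a smooth function over the $s$-sparse points of a symmetric convex set in $\R^n$. Kimiaei, Shabani and Breu\ss{} showed that, under a support-hitting hypothesis, the full-support accumulation points of their reservoir method are almost surely zero-coordinatewise (ZCW) stationary. We give an explicit injection rule under which every accumulation point of every run satisfies the stronger full-CW condition, with no hitting hypothesis and no full-support safeguard. We then determine the global complexity up to absolute constants. With $N=\binom ns$ and initial gap $\Delta$, the method certifies an $\eps$-ZCW point after an expected $O(\min\{\Delta/\eps,\sqrt N\})$ restricted solves. This is optimal among randomized algorithms for all $n$ and $s$ and every nontrivial symmetric set, even when the objective has condition number arbitrarily close to one. For $\eps=0$, deterministic algorithms need at least $N/(2s+1)-2$ oracle calls. We also obtain the optimal complexity of full-CW points, and we show that $\eps^{-3/2}$ is the optimal dimension-free gradient complexity of $\eps$-ZCW points for smooth convex objectives.
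\end{abstract}

\maketitle

\section{Introduction}

Under a cardinality constraint, first-order stationarity says little, since each of exponentially many supports may carry a stationary point. Coordinatewise conditions are more selective because they compare a point with the best points on nearby supports. This paper studies when an inexact method reaches such conditions in the limit, and how much work is needed to reach them in finite time.

\subsection{Problem Formulation}
Let $1\le s<n$ and let $f:\R^n\to\R$ be continuously differentiable with gradient $g$. The problem is
\begin{equation}\label{eq:P}
\min_{x\in\Omega}f(x),\qquad \Omega:=\{x\in C:\|x\|_0\le s\}\ne\emptyset ,
\end{equation}
where $C$ is closed, convex, and symmetric in the sense of Subsection~\ref{sec:sym}.

\textbf{Support sets.} Put $I_1(x):=\{i:x_i\neq0\}$, and let $\mathcal S$ be the family of $s$-element subsets of $[n]$. Two members of $\mathcal S$ are \emph{adjacent} if one arises from the other by exchanging one index; we write $S-q+j$ for $(S\setminus\{q\})\cup\{j\}$. This defines the Johnson graph, whose order and degree are
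\[
N:=\binom ns,\qquad d:=s(n-s).
\]
For $T\in\mathcal S$ let
\[
\M_T:=\{y\in C:I_1(y)\subseteq T\},\qquad \phi(T):=\inf_{\M_T}f .
\]
Each $\M_T$ is closed, convex and, by symmetry, nonempty. A \emph{restricted solve} minimizes $f$ over one $\M_T$ to a prescribed accuracy.

\subsection{Related Works}

\subsubsection{Stationarity-Based Methods}
Beck and Hallak \cite{BH} introduced the zero-coordinatewise (ZCW) and full-CW conditions for \eqref{eq:P}. Their deterministic search methods use exact restricted solves and terminate because there are only $N$ supports. The methods of Lu \cite{Lu} and of Lapucci et al.\ \cite{LLRS} avoid exact solves, but their limit conditions do not involve minimization over an exchanged support. More recently, Mousavi et al.\ \cite{MKBK} proved an $O(\eps^{-2})$ bound for approximate basic feasibility, and Birgin and Mart\'inez \cite{BM} obtained B-stationarity. Both are first-order conditions.

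The closest work is that of Kimiaei, Shabani and Breu\ss{} \cite{KSB}. Their {\tt RZCW-PSS} method injects inexact restricted solutions into a candidate set at random times. Its main guarantee \cite[Theorem~3]{KSB} is that every accumulation point with exactly $s$ nonzeros is almost surely ZCW stationary. The hypotheses include a bounded sublevel set, vanishing errors, and a \emph{support-hitting condition}: near a non-ZCW accumulation point, each support that witnesses the violation is drawn with probability bounded away from zero. Sparser accumulation points are excluded by an optional safeguard that rejects sparser candidates. The quantitative results there are a conditional local rate and a hitting time for one fixed support. No global complexity bound is given.

\subsubsection{Query Complexity}
Aldous \cite{Ald} showed that descent from the best of a random sample finds a local minimum on a graph of order $N$ and degree $d$ with $O(\sqrt{dN})$ queries. He also introduced random walks as hard instances. Zhang \cite{Zha} proved the matching lower bound on the hypercube. The congestion bound of \cite{BCR} applies to all graphs but never exceeds order $\sqrt N$. Deterministic lower bounds through separators are due to Llewellyn, Tovey and Trick \cite{LTT}, and Vavasis \cite{Vav} hid discrete paths in smooth functions. We use the ideas of \cite{Ald,LTT,Vav} below. We also use the smoothed maxima of Guzm\'an and Nemirovski \cite{GN} and the randomization technique of Woodworth and Srebro \cite{WS}.

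\subsection{Our Contribution}
We retain the candidate-set framework of \cite{KSB} and replace its injection step. Let $\Delta$ bound the initial objective gap.

\textbf{(i) Convergence.} On every run, every accumulation point is full-CW stationary, whatever its support size (Theorem~\ref{thm:conv}). We need no hitting condition, safeguard, bounded sublevel set, or Lipschitz gradient. Three restricted solves per iteration suffice.

\textbf{(ii) Optimal global complexity.} For $0\le\eps\le\Delta/2$, the expected number of restricted solves until the method certifies its output is
\begin{align*}
&O\bigl(\min\{\Delta/\eps,\ \sqrt N\}\bigr)&&\text{for an $\eps$-ZCW point},\\
&O\bigl(\min\{d\Delta/\eps,\ \sqrt{dN}\}\bigr)&&\text{for an $\eps$-full-CW point}
\end{align*}
(Theorem~\ref{thm:rate}). Both bounds are optimal up to absolute constants, for all $n$, $s$ and $C$ with $\Omega\neq\{0\}$ (Theorem~\ref{thm:lower}). For exact ZCW points this is a nearly quadratic worst-case gain over every deterministic method, including those of \cite{BH}. The proof also gives the tight randomized query complexity $\Theta(\sqrt{dN})$ of local search on Johnson graphs.

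\textbf{(iii) Optimal gradient complexity.} For smooth convex $f$ the restricted solver can be replaced by gradient steps. The optimal dimension-free complexity of $\eps$-ZCW points is then of order $\eps^{-3/2}$, with matching dependence on the other parameters (Theorem~\ref{thm:fo}).

The upper bounds have short proofs, and most of the paper concerns their optimality.

\section{Preliminaries}

\subsection{Symmetric Sets and Ranking}\label{sec:sym}
As in \cite{BH,KSB}, the set $C$ is invariant under permutations of coordinates. In addition, it is either contained in $\R^n_+$ (\emph{nonnegative type-1}) or invariant under sign changes of coordinates (\emph{type-2}). Let $\mathbf p(x):=x$ in the first case and $\mathbf p(x):=|x|$ in the second. The \emph{score} of an index $i$ at $x$ is $\sigma_i(x):=\mathbf p_i(-g(x))$. For $|I|\le s$, a \emph{greedy completion of $I$ at $x$} is obtained by adding to $I$ the $s-|I|$ indices outside $I$ with the largest scores, ties being broken in any way.

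\subsection{ZCW and Full-CW Stationary Points}
Let $x\in\Omega$ and let $B$ be a greedy completion of $I_1(x)$ at $x$. Choose $q^*\in I_1(x)$ minimizing $(\mathbf p_q(x),\sigma_q(x))$ lexicographically, and $j^*\notin B$ of largest score. We call
\[
\{B,\ B-q^*+j^*\}\qquad\text{and}\qquad\{B\}\cup\{B-q+j:\ q\in I_1(x),\ j\notin B\}
\]
a \emph{ZCW test family} and a \emph{full-CW test family} of $x$, respectively. For $x=0$ both are $\{B\}$. The members other than $B$ are the exchanged supports in the conditions of \cite{BH}, and $B-q^*+j^*$ is the set $T^*$ of \cite{KSB}.

\begin{defn}
Let $\eps\ge0$. A point $x\in\Omega$ is \emph{$\eps$-ZCW} if $f(x)\le\phi(T)+\eps$ for all $T$ in some ZCW test family of $x$. It is \emph{$\eps$-full-CW} if the same holds for some full-CW test family.
\end{defn}

Every $\eps$-full-CW point is $\eps$-ZCW. The definitions in \cite{BH,KSB} do not test $B$. They require instead that $x$ be \emph{basic feasible}, that is, $g(x)^\top(y-x)\ge0$ whenever $I_1(x)\subseteq S\in\mathcal S$ and $y\in\M_S$. The next fact is essentially from \cite{BH}.

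\begin{lem}[The greedy completion certifies basic feasibility]
If $f(x)\le\phi(B)$, then $x$ is basic feasible. The converse holds for convex $f$.
\end{lem}

\begin{proof}
Since $x$ minimizes $f$ on the convex set $\M_B$, we have $g(x)^\top(y'-x)\ge0$ for $y'\in\M_B$. Let $I:=I_1(x)\subseteq S$ and $y\in\M_S$. Move the entries of $y$ from $S\setminus I$ to $B\setminus I$, matching indices in order of decreasing score. In the type-2 case, give each moved entry the sign of the corresponding entry of $-g(x)$. The resulting point $y'$ lies in $\M_B$. No entry moves to an index of lower score, so $g(x)^\top y\ge g(x)^\top y'\ge g(x)^\top x$. The converse follows from the gradient inequality.
\end{proof}

Thus the case $\eps=0$ implies ZCW, respectively full-CW, stationarity in the original sense, and it is equivalent to it for convex $f$.

\section{Our Certified Reservoir Search Method}

\subsection{The Injection Mechanism}
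The method has a \emph{ZCW mode}, in which we put $D:=1$, and a \emph{full-CW mode}, in which we put $D:=d$. The term \emph{$\eps$-stationary} refers to the chosen mode. At iteration $k$, three kinds of supports are probed.

\textbf{(i) Test probes.} These form a test family $\mathcal T^k$ of $x^k$ for the chosen mode. Its greedy completion is denoted by $B^k$. Note that $|\mathcal T^k|\le D+1$.

\textbf{(ii) One truncation probe.} Small entries of $x^k$ may vanish in the limit, so the test families of a limit point need not occur along the sequence. To account for this, order the indices by decreasing $|x^k_i|$. For $r=0,\dots,s$, let $B^k_r$ be a greedy completion at $x^k$ of the first $r$ indices. Let $\mathcal P^k$ consist of the sets $B^k_r$ and all their neighbors. We probe one member of $\mathcal P^k$, namely one that has served least often as a truncation probe so far.

\textbf{(iii) Random probes.} These are $D$ uniform samples from $\mathcal S$, independent of each other and of the past.

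\subsection{The {\tt CRS} Algorithm}
Algorithm~\ref{alg} states the method. The optional candidates in Step~\textbf{S2} are arbitrary feasible points, so the coordinate, swap and reservoir-subspace moves of {\tt RZCW-PSS} may all be retained. They are not needed for any result and are not included in the cost counts.

\begin{algorithm}[ht]
\caption{{\tt CRS} -- Certified Reservoir Search}\label{alg}
\begin{algorithmic}
\State \textbf{S0} Choose $x^0\in\Omega$ and a mode.
\For{$k=0,1,2,\dots$}
\State \textbf{S1} For each probe $T$, compute $y^T\in\M_T$ with $f(y^T)\le\phi(T)+\eps^k_{\rm in}$.
\State \textbf{S2} Form a finite set $\Omega^k$ from $x^k$, the $y^T$, and optional candidates.
\State \textbf{S3} Select $x^{k+1}\in\Omega^k$ with $f(x^{k+1})\le\min\{f(x^k),\ \min_{\Omega^k}f+\xi^k\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The inner and outer errors $\eps^k_{\rm in},\xi^k\ge0$ play the same roles as in \cite{KSB}. With $\eta^k:=\eps^k_{\rm in}+\xi^k$, the analysis uses only feasibility of the iterates and
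\begin{equation}\label{eq:acc}
f(x^{k+1})\le\min\{f(x^k),\ \phi(T)+\eta^k\}\quad\text{for every probe $T$ of iteration $k$.}
\end{equation}
For nonconvex $f$, a restricted solve is a global problem in $s$ variables. The same is true in \cite{KSB}, and it is inherent in the ZCW condition.

\section{Convergence, Rates, and Complexity}

We first treat accumulation points, then the global rate, then its optimality, and finally the gradient complexity. The following assumption is in force throughout.

\begin{ass}\label{ass:gap}
There is $\Delta\in(0,\infty)$ with $f(x^0)-\inf_\Omega f\le\Delta$.
\end{ass}

\subsection{Convergence Analysis}

\begin{thm}[Full-CW stationarity of all accumulation points]\label{thm:conv}
Run {\tt CRS} in either mode, with or without random probes, and let $\eta^k\to0$. Then every accumulation point $x^*$ is $0$-full-CW. In particular, it is basic feasible and ZCW stationary.
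\end{thm}

\begin{proof}
By \eqref{eq:acc} and continuity, $f(x^k)$ decreases to $f(x^*)$.

\textbf{(i) Recurrent supports are probed infinitely often.} Suppose that $T\in\mathcal P^k$ for infinitely many $k$, but that $T$ is the truncation probe only $a<\infty$ times. At each such $k$, the selected support has been selected at most $a$ times before. This can happen at most $(a+1)N$ times, a contradiction. Hence $T$ is probed infinitely often, and \eqref{eq:acc} gives $f(x^*)\le\phi(T)$.

\textbf{(ii) A test family of $x^*$ is recurrent.} Let $x^{k_\ell}\to x^*$ and $r:=\|x^*\|_0$. For large $\ell$, the $r$ entries of $x^{k_\ell}$ of largest magnitude are those in $I_1(x^*)$. After passing to a subsequence, $B_r^{k_\ell}$ is a fixed set $B\supseteq I_1(x^*)$. For $i\in B\setminus I_1(x^*)$ and $j\notin B$, the inequalities $\sigma_i(x^{k_\ell})\ge\sigma_j(x^{k_\ell})$ pass to the limit. So $B$ is a greedy completion of $I_1(x^*)$ at $x^*$. The set $B$ and all its neighbors lie in every $\mathcal P^{k_\ell}$, and (i) applies to each of them.
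\end{proof}

\begin{rem}[Ties]
If $\|x^*\|_0=s$, then $B=I_1(x^*)$ and all exchanges are covered. The conclusion of \cite[Theorem~3]{KSB} therefore holds for every way of breaking ties. If $\|x^*\|_0<s$, Theorem~\ref{thm:conv} covers at least one ordering of tied scores. With random probes, all orderings are covered almost surely, simply because every support is drawn infinitely often. That observation is useful only after about $N$ solves, which motivates the finite-time analysis below.
\end{rem}

\subsection{Convergence Rate}

For $\eps\ge0$ we use the computable stopping index
\[
\tau:=\min\{k\ge0:\ f(x^k)-f(x^{k+1})\le\eps/2\},
\]
and we read $\Delta/0$ as $\infty$. The tail bound below adapts the sampling argument of \cite{Ald} to inexact solves and arbitrary additional candidates.

\begin{thm}[Global rate]\label{thm:rate}
Run {\tt CRS} with $\eta^k\le\eps/2$ for all $k$. Then $x^\tau$ is $\eps$-stationary. Moreover, $\tau\le2\Delta/\eps$ on every run, and
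\begin{equation}\label{eq:tail}
\Pr(\tau\ge3m)\le\exp(-Dm^2/N)\qquad(m=1,2,\dots).
\end{equation}
The expected number of restricted solves is at most
\[
\min\bigl\{4D(1+2\Delta/\eps),\ 24\sqrt{DN}\bigr\}.
\]
\end{thm}

\begin{proof}
For $T\in\mathcal T^\tau$, \eqref{eq:acc} gives $f(x^\tau)\le f(x^{\tau+1})+\eps/2\le\phi(T)+\eps$. Each earlier iteration lowers $f$ by more than $\eps/2$, so $\tau\le2\Delta/\eps$.

The sets $W_k:=\{T\in\mathcal S:\phi(T)<f(x^k)-\eps/2\}$ decrease with $k$. If $k<\tau$, then
\[
\phi(B^{k+1})\le f(x^{k+1})<f(x^k)-\eps/2,\qquad f(x^{k+2})\le\phi(B^{k+1})+\eps/2 .
\]
Thus $B^{k+1}\in W_k\setminus W_{k+2}$. In particular, $\tau$ is finite. Taking $k=m,m+2,\dots,3m-2$ shows that $\tau\ge3m$ implies $|W_m|\ge m$, so we may assume $m\le N$.

Fix an ordering of $\mathcal S$ by increasing $\phi$. If one of its first $m$ members is probed in iterations $0,\dots,m-1$, then neither that member nor any later one lies in $W_m$, and $|W_m|<m$. The $Dm$ random probes all miss these members with probability $(1-m/N)^{Dm}$. This proves \eqref{eq:tail}. Since $D\le N$,
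\[
\E(\tau+1)\le3+3\sum_{m\ge1}e^{-Dm^2/N}\le3+\tfrac32\sqrt{\pi N/D}\le6\sqrt{N/D}.
\]
Each of the $\tau+1$ iterations uses at most $2D+2\le4D$ solves.
\end{proof}

\subsection{Optimality of the Rate}

An \emph{oracle call} returns either the value and all derivatives of $f$ at any point of $\R^n$, or an exact minimizer of $f$ on any $\M_T$. An iteration of {\tt CRS} needs $O(D)$ calls. For $\kappa>1$, let $\mathcal F_\kappa$ be the class of $C^\infty$ functions with $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ on $\R^n$ for some $\mu>0$.

\begin{thm}[Matching lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $n$, $s$ and $C$ with $\Omega\ne\{0\}$, and all $\kappa>1$.
\begin{enumerate}
\item[(a)] Let $\Delta>0$ and $0\le\eps\le\Delta/2$, and fix either mode. Suppose that a randomized algorithm makes at most
\[
c\min\{D\Delta/\eps,\ \sqrt{DN}\}-2
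\]
oracle calls. Then, for some $f\in\mathcal F_\kappa$ and $x^0\in\Omega$ satisfying Assumption~\ref{ass:gap}, it fails to return an $\eps$-stationary point with probability at least $1/2$.
\item[(b)] A deterministic algorithm that returns a ZCW point for every $f\in\mathcal F_\kappa$ and $x^0\in\Omega$ makes at least $N/(2s+1)-2$ calls in the worst case.
\end{enumerate}
\end{thm}

The proof has three ingredients. Lemma~\ref{lem:embed} encodes a search problem on the Johnson graph in a convex function, Lemma~\ref{lem:heat} bounds the transition probabilities of the random walk on that graph, and Lemma~\ref{lem:walk} shows that the end of such a walk is hard to find.

\subsubsection{Embedding a Discrete Problem}
A \emph{labeling} assigns to each $S\in\mathcal S$ an integer height $w(S)\in[-N,N]$ and a neighbor $\nu(S)=S-q_S+j_S$, called its pointer. Write $\one$ for the all-ones vector and $\one_S$ for the indicator vector of $S$. Fix a smooth function $\beta(y)$ of $\|y\|^2$, with values in $[0,1]$, that equals $1$ for $\|y\|\le1/4$ and $0$ for $\|y\|\ge1/2$. In every dimension, $\|\nabla\beta\|$ and $\|\nabla^2\beta\|$ are bounded by an absolute constant $c_\beta$.

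\begin{lem}[Embedding]\label{lem:embed}
Let $\Omega\neq\{0\}$, $\kappa>1$ and $\eps>0$. With each labeling one can associate $f\in\mathcal F_\kappa$ so that:
\begin{enumerate}
\item[(a)] every oracle call can be answered by reading the label of one support;
\item[(b)] $\phi(S)-2\eps w(S)$ does not depend on $S$;
\item[(c)] if $x$ is $\eps$-ZCW, then $S:=I_1(x)\in\mathcal S$ and $w(S)\le w(\nu(S))$; if $x$ is $\eps$-full-CW, then $w(S)\le w(S')$ for all neighbors $S'$ of $S$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{(i) Normalization.} There is $\lambda>0$ such that $\lambda\one_S$ lies in the relative interior of $\M_S$. In the type-2 case this holds because $\M_S$ contains a neighborhood of $0$ in $\R^S$. In the nonnegative case, a relative interior point of $\M_S\ne\{0\}$ is nonzero, and we average it over the permutations of $S$. By symmetry one $\lambda$ serves all $S$. Rescaling the variable, we take $\lambda=1$.

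\textbf{(ii) The function.} Choose $0<\theta\le1/16$ such that $5\theta c_\beta\le\min\{\frac12,\frac{\kappa-1}{\kappa+1}\}$ and $\M_S$ contains all points of its affine hull within distance $\theta$ of $\one_S$. Put $h:=\theta/(8N)$ and $f:=2\eps F/(\theta h)$, where
\[
F(x):=\tfrac12\|x-\one\|^2+\theta\sum_{S\in\mathcal S}\beta(x-\one_S)\bigl(h\,w(S)+x_{q_S}-x_{j_S}-1\bigr).
\]
The balls of radius $1/2$ around the points $\one_S$ are disjoint. On such a ball, the affine factor has modulus at most $2$ and gradient of norm $\sqrt2$. Hence $\|\nabla^2F-I\|\le5\theta c_\beta$. So $f\in\mathcal F_\kappa$, and $F$ is $\frac12$-strongly convex.

\textbf{(iii) Restricted minimizers.} For $\|x-\one_S\|\le1/4$,
\begin{equation}\label{eq:local}
F(x)=\tfrac12\|x-a^S\|^2+\theta h\,w(S)-\theta-\theta^2,\qquad a^S:=\one-\theta e_{q_S}+\theta e_{j_S}.
\end{equation}
Let $V\subseteq\R^S$ be the direction space of the affine hull of $\M_S$, and let $\Pi$ be the orthogonal projector onto $V$. The projection of $a^S$ onto the affine hull is $y^S:=\one_S-\theta\Pi e_{q_S}\in\M_S$. By \eqref{eq:local} and strong convexity, $y^S$ is the unique minimizer of $F$ on $\M_S$. This gives (a). By permutation symmetry, $\|y^S-a^S\|$ is the same for all $S$, which gives (b).

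\textbf{(iv) The ZCW rule follows the pointer.} Let $x$ be $\eps$-stationary, and let $S$ be the greedy completion in its test family. Then $F(x)-F(y^S)\le\theta h/2$. Strong convexity gives $\|x-y^S\|^2\le2\theta h\le\theta^2/4$. Hence $I_1(x)=S$, and \eqref{eq:local} holds near $x$. Outside $S$, the entries of $-\nabla F(x)=a^S-x$ equal $1$, except for the entry $1+\theta$ at $j_S$. So $j^*=j_S$.

We claim that $q^*=q_S$, and may assume $s\ge2$. The space $V$ is invariant under permutations of $S$. Therefore it either contains all $e_i-e_{i'}$ with $i,i'\in S$, or is contained in $\R\one_S$. In the first case $y^S_i-y^S_{q_S}=\theta$ for $i\in S\setminus\{q_S\}$, so $x_{q_S}$ is strictly the smallest active entry. In the second case $C$ is nonnegative and all active entries of $x$ are equal. The score is then a positive multiple of $a^S_i-x_i$, which is strictly smallest at $q_S$.

Thus $B-q^*+j^*=\nu(S)$. For each $T$ in the test family, $\phi(S)\le f(x)\le\phi(T)+\eps$. By (b) and integrality, $w(S)\le w(T)$, which proves (c).
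\end{proof}

\subsubsection{Random Walks on Supports}
Complementation identifies the Johnson graphs for $s$ and $n-s$. For $s\le n/2$, the transition matrix $P$ of the simple random walk has the following eigenvalues and multiplicities \cite[Section~9.1]{BCN}:
\begin{equation}\label{eq:spec}
\lambda_i=1-\frac{i(n+1-i)}{d},\qquad m_i=\binom ni-\binom n{i-1},\qquad 0\le i\le s .
\end{equation}

\begin{lem}[Uniform transition bound]\label{lem:heat}
There is an absolute constant $c_1$ such that, for $n\ge3$ and $k\ge1$,
\[
\pi_k:=\max_{S,S'}P^k(S,S')\le\frac1N+\frac{c_1}{d}\,e^{-\sqrt k}.
\]
\end{lem}

\begin{proof}
Assume $s\le n/2$. Since $\pi_1=1/d$, let $k\ge2$. By vertex transitivity, the $i$th spectral projector has all diagonal entries equal to $m_i/N$. It is positive semidefinite, so all its entries have modulus at most $m_i/N$. Therefore
\[
\pi_k\le\frac1N+\frac1N\sum_{i\ge1}m_i|\lambda_i|^k .
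\]
From \eqref{eq:spec}, $-\frac12\le-\frac1{n-s}\le\lambda_i\le1-\frac is$. Also $N^{-1}\sum_im_i\lambda_i^2=P^2(S,S)=1/d$. Hence the indices $i>s/4$ contribute at most $(3/4)^{k-2}/d=O(e^{-\sqrt k}/d)$.

The indices $1\le i\le h:=\lfloor s/4\rfloor$ occur only if $s\ge4$, and they satisfy $|\lambda_i|\le e^{-1/s}$. Their total weight is at most
\[
\frac1N\binom nh=\prod_{i=h+1}^s\frac{i}{n-i+1}\le3^{-h}\frac{s}{n-s}=\frac{s^23^{-h}}d=O\Bigl(\frac{e^{-s/4}}d\Bigr).
\]
Here the factors with $i\le2h$ are at most $1/3$, the last factor is at most $s/(n-s)$, and the others are at most $1$. Finally, $s/4+k/s\ge\sqrt k$.
\end{proof}

Fix $S_0\in\mathcal S$. For each $S$, fix a neighbor $\nu_0(S)$, closer to $S_0$ if $S\ne S_0$. The \emph{default label} of $S$ has height $\operatorname{dist}(S,S_0)$ and pointer $\nu_0(S)$. Let $X_0=S_0,X_1,\dots,X_K$ be a simple random walk, and let $\ell(S)$ be the time of its last visit to $S$. We change the default labels as follows.
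\begin{itemize}
\item Each visited $S$ receives the height $w(S):=-\ell(S)$.
\item In ZCW mode, each visited $S\ne X_K$ receives the pointer $X_{\ell(S)+1}$.
\end{itemize}
Every $S\neq X_K$ then has a neighbor of smaller height, namely $X_{\ell(S)+1}$ if $S$ is visited and $\nu_0(S)$ otherwise. In ZCW mode this neighbor is $\nu(S)$.

\begin{lem}[The end of the walk is hard to find]\label{lem:walk}
There is an absolute constant $b\ge2$ with the following property. If $1\le K\le\sqrt{N/D}$, then a deterministic algorithm that reads $Q\le DK/(4b)$ labels reads the label of $X_K$ with probability at most $1/2$.
\end{lem}

\begin{proof}
For $n=2$ we have $Q=0$, so let $n\ge3$. Put $\delta:=1$ in ZCW mode and $\delta:=0$ in full-CW mode. The \emph{level} of $S$ is $\ell(S)+\delta$ if $S$ is visited, and $0$ otherwise. Let $S_1,\dots,S_Q$ be the queries. The \emph{frontier} $a_i$ is the largest level among $S_1,\dots,S_i$, with $a_0:=0$.

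\textbf{(i) Truncated runs.} For $0\le t\le K$ define a labeling from $X_0,\dots,X_t$ alone. A support whose last occurrence in $X_0,\dots,X_{t-\delta}$ is at time $\ell$ gets height $-\ell$ and, if $\delta=1$, pointer $X_{\ell+1}$. Everything else keeps its default. This labeling is correct on all supports of level at most $t$. Let $S^t_1,\dots,S^t_Q$ be the queries made against it, the algorithm being extended arbitrarily to inconsistent answers. By induction on the queries,
\begin{equation}\label{eq:couple}
a_{i-1}\le t\quad\Longrightarrow\quad S_h=S^t_h\ \text{ for all }h\le i .
\end{equation}
Put $i_0:=0$. For $t\ge1$, let $i_t$ be the first $i$ with $S_i^t=X_{t-\delta}$, or $\infty$ if there is none. Both $i_t$ and the $S^t_i$ are functions of $X_0,\dots,X_t$. If the frontier first takes the value $t\ge1$ at query $i$, then $S_i=X_{t-\delta}$ and no earlier query equals this support. By \eqref{eq:couple}, $i=i_t$.

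\textbf{(ii) Long jumps.} Let $m\ge1$ be minimal with $c_1e^{-\sqrt m}/d\le1/N$. By Lemma~\ref{lem:heat}, $\pi_m\le2/N$, and $\pi_k\le2c_1e^{-\sqrt k}/d$ for $1\le k<m$. Let $E$ be the event that $X_{t+m}\in\{S^t_1,\dots,S^t_Q\}$ for some $0\le t\le K-m$. The Markov property gives
\[
\Pr(E)\le\frac{2KQ}N\le\frac{DK^2}{2bN}\le\frac14 .
\]

\textbf{(iii) Short jumps found quickly.} For $0\le t<K$, let $Y_t$ be the sum of all $k$ with $1\le k<m$ and $t+k\le K$ such that
\[
X_{t+k}\in\{S^t_{i_t+r}:\ 1\le r\le kD/b,\ \ i_t+r\le Q\}.
\]
By the Markov property and $D\le d$,
\[
\E Y_t\le\sum_{1\le k<m}k\,\frac{kD}b\,\pi_k\le\frac{2c_1}b\sum_{k\ge1}k^2e^{-\sqrt k}\le\frac18,
\]
provided that $b$ is a large enough absolute constant. By Markov's inequality, $\Pr(\sum_{t<K}Y_t\ge K/2)\le1/4$.

\textbf{(iv) Total progress.} Suppose that $E$ does not occur and that $X_K$ is queried, so that $a_Q\ge K$. Consider a move of the frontier away from a value $t<K$. It happens at a query $i_t+r$ with $r\ge1$. Write the last visit time of the queried support as $t+k$. Then $k\ge0$, and the frontier advances by $k+\delta$.

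If $k\ge m$, then \eqref{eq:couple}, applied with $t+k-m$ in place of $t$, shows that $E$ occurs. Hence $k<m$, and \eqref{eq:couple} gives $X_{t+k}=S^t_{i_t+r}$. Consequently $k<br/D$ or $k\le Y_t$. Also $\delta\le br/D$, since $\delta=1$ implies $D=1$. So the advance is at most $2br/D+Y_t$. The numbers $r$ of the different moves sum to at most $Q$, and thus
\[
K\le\frac{2bQ}D+\sum_{t<K}Y_t\le\frac K2+\sum_{t<K}Y_t .
\]
By (ii) and (iii), $X_K$ is queried with probability at most $\frac14+\frac14$.
\end{proof}

\subsubsection{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the functions of Lemma~\ref{lem:embed}, with $x^0$ the minimizer on $\M_{S_0}$. An algorithm making $Q$ oracle calls is simulated by reading $Q+2$ labels: one to supply $x^0$, one for each call, and that of the support of the output, if this support lies in $\mathcal S$.

\textbf{(a)} Exact stationary points are $\eps$-stationary for all $\eps>0$, so it suffices to treat $\eps>0$. Take the random labeling above with
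\[
K:=\bigl\lfloor\min\{\Delta/(2\eps),\sqrt{N/D}\}\bigr\rfloor\ge1 .
\]
By Lemma~\ref{lem:embed}, the initial gap is at most $2\eps K\le\Delta$, and every $\eps$-stationary point has support $X_K$. Moreover, $DK\ge\frac14\min\{D\Delta/\eps,\sqrt{DN}\}$. With $c:=1/(16b)$, Lemma~\ref{lem:walk} bounds the success probability by $1/2$ for each fixed value of the algorithm's random bits. Averaging yields a single instance with the same bound.

\textbf{(b)} Take $\eps=1$ in Lemma~\ref{lem:embed}. Following \cite{LTT}, an adversary maintains a connected set $V$ of unlabeled supports, initially $\mathcal S$. It assigns the heights $-1,-2,\dots$ in this order. When $S\in V$ is queried and $|V|\ge2$, let $V'$ be a largest component of $V\setminus\{S\}$. The set $V\setminus V'$ is connected. Label it in order of decreasing depth in a spanning tree rooted at $S$. Each vertex points to its parent, and $S$ points to a neighbor in $V'$. Then replace $V$ by $V'$.

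At the end, label the remaining supports in any order. Every pointer assigned during the run leads to a smaller height. By Lemma~\ref{lem:embed}(c), the algorithm cannot succeed while $|V|>N/2$.

Consider the first moment at which $|V|\le N/2$, and let $A$ be the set of supports that were in $V$ when queried. The components of the graph with $A$ removed are $V$ and the discarded components. Each has at most $N/2$ vertices, since a discarded component is no larger than the one retained. By \eqref{eq:spec}, the second smallest Laplacian eigenvalue is $n$. Each component $W$ therefore sends at least $n|W|(1-|W|/N)\ge n|W|/2$ edges to $A$. Summing gives $d|A|\ge n(N-|A|)/2$. Since $d\le sn$, we obtain $|A|\ge N/(2s+1)$.
\end{proof}

\subsection{Gradient Complexity for Convex Objectives}

We now count evaluations of $(f,g)$, at arbitrary points of $\R^n$. Projections are free.

\begin{ass}\label{ass:cvx}
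The function $f$ is convex, $g$ is $L$-Lipschitz on $\R^n$, and the set $\mathcal L:=\{x\in\Omega:f(x)\le f(x^0)\}$ has diameter at most $R$.
\end{ass}

\begin{thm}[Optimal gradient complexity]\label{thm:fo}
There are absolute constants $c,c'>0$ such that the following holds. Let $\Delta':=\min\{\Delta,LR^2\}$, $0<\eps\le c\Delta'$, and
\[
\Gamma:=\Delta'R\sqrt L\;\eps^{-3/2}.
\]
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{ass:gap} and~\ref{ass:cvx}, an $\eps$-ZCW point can be found with at most $c'\Gamma$ evaluations.
\item[(b)] There are $n$ and $s$ such that, for $C=\R^n$, every randomized algorithm using at most $c\Gamma$ evaluations fails to return an $\eps$-ZCW point with probability at least $1/2$ on some instance satisfying these assumptions.
\end{enumerate}
\end{thm}

Thus, in the worst case, the cost of the convex subproblems cannot be shared between iterations, although consecutive supports differ in one index only.

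\subsubsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:fo}(a)]
Take $\bar x\in\proj_\Omega(x^0-g(x^0)/L)$. Smoothness and convexity give $f(\bar x)\le f(y)+\frac L2\|y-x^0\|^2$ for all $y\in\Omega$. Hence $\bar x\in\mathcal L$, and its objective gap is at most $\Delta'$. Run {\tt CRS} from $\bar x$ in ZCW mode with $\xi^k=0$.

For a probe $T$, perform $m:=\lceil2R\sqrt{L/\eps}\rceil$ steps of {\tt FISTA} on $\M_T$, starting from $y^0:=\proj_{\M_T}(x^k)$. By \cite[Theorem~4.4]{BT}, the objective error is at most $2L\|y^0-y^*\|^2/(m+1)^2$ for any minimizer $y^*$ on $\M_T$. If $\phi(T)<f(x^k)$, then such a minimizer exists in the compact set $\mathcal L$, and $\|y^0-y^*\|\le\|x^k-y^*\|\le R$. So \eqref{eq:acc} holds with $\eta^k=\eps/2$. If $\phi(T)\ge f(x^k)$, it holds trivially. By Theorem~\ref{thm:rate}, there are at most $1+2\Delta'/\eps$ iterations, each costing $O(m)$ evaluations.
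\end{proof}

\subsubsection{The Hard Instances}
We chain $K$ convex problems of the type used in \cite{GN}, each requiring about $m$ evaluations. Solving one of them reveals the support of the next.

Let $2\le K\le m^2$ be integers, and let $\theta>0$ be a sufficiently small absolute constant. Put $\rho:=\theta m^{-3/2}$ and $\mu:=\theta m^{-2}$, so that
\[
\rho/\sqrt m=\mu,\qquad m\rho^2=\theta\mu,\qquad K\mu\le\theta .
\]
For a large integer $b$, write $x=(10\cdot\one+u,\,z)$ with $u\in\R^{mb}$ and $z\in\R^{1+(K-1)b}$. Let $U$ be the index set of $u$, and put $s:=mb+1$ and $C:=\R^n$.

Split $u$ into $m$ blocks of length $b$. Split $z$ into $z_1$ and further blocks of length $b$, numbered $2,\dots,K$. The hidden data are chosen independently as follows.
\begin{itemize}
\item For $t\in[K]$ and $i\in[m]$, the vector $v_{t,i}$ has independent uniform entries $\pm b^{-1/2}$ on block $i$ of $u$ and is zero elsewhere.
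\item The index $j_1$ equals $1$. For $t\ge2$, the index $j_t$ is uniform in block $t$ of $z$.
\end{itemize}
For each $t$, the vectors $v_{t,i}$ are orthonormal. Indices of $z$ other than $j_1,\dots,j_K$ are called \emph{decoys}.

Define $G_0(u):=\max\{2\|u\|-4,\,0\}$ and
\begin{align*}
G_t(u)&:=\max\Bigl\{2\|u\|-4,\ \max_{i\in[m]}\bigl(v_{t,i}^\top u-10i\rho\bigr)\Bigr\}&&(1\le t\le K),\\
H_t(u)&:=\min_y\bigl\{\rho G_t(y)+\tfrac12\|y-u\|^2\bigr\}&&(0\le t\le K).
\end{align*}
Each $H_t$ is the Moreau envelope of a $2\rho$-Lipschitz convex function. It is therefore convex, its gradient is $1$-Lipschitz and has norm at most $2\rho$, the minimizing $y$ lies within $2\rho$ of $u$, and
\begin{equation}\label{eq:moreau}
\rho G_t-2\rho^2\le H_t\le\rho G_t .
\end{equation}
We have $G_t=G_0$ for $\|u\|\ge4$ and $|G_t-G_0|\le8$ everywhere. Hence $H_t=H_0$ for $\|u\|\ge5$, and $|H_t-H_0|\le8\rho$. The function $H_0$ is radial and nonnegative, with $H_0(0)=0$.

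Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-\frac14]$ and to $0$ on $[-\frac18,\infty)$. For a small $\gamma\in(0,\theta]$, put $A_j:=-\gamma z_1$ if $j$ is a decoy, and
\[
A_{j_t}:=H_t(u)-H_0(u)-t\mu-\gamma\,\psi\bigl(H_t(u)/\mu\bigr)\,z_{j_{t+1}},
\]
where the last term is omitted for $t=K$. Finally, let
\begin{align}
\Phi(u)&:=\tfrac12(\|u\|-5)_+^2+\tfrac\mu2\|u\|^2+H_0(u),\notag\\
F(x)&:=\Phi(u)+\tfrac12+\sum_j\bigl(\tfrac12z_j^2-z_j\bigr)+\sum_j\beta(z-e_j)A_j(u,z).\label{eq:F}
\end{align}
The terms of the last sum have disjoint supports. That sum has modulus at most $8\rho+K\mu+\gamma\le10\theta$. The starting point $x^0$ is given by $u=0$ and $z=e_1$.

\begin{lem}[Properties of the hard instances]\label{lem:hard}
For sufficiently small $\gamma$, depending only on $m$:
\begin{enumerate}
\item[(a)] $F$ is convex and $\nabla F$ is $5$-Lipschitz;
\item[(b)] $F(x^0)-\inf_\Omega F\le K\mu$, and the sublevel set of $x^0$ in $\Omega$ has diameter at most $15$;
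\item[(c)] every $\frac\mu4$-ZCW point satisfies $\|z-e_{j_K}\|<\frac14$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{(a)} The gradient of $F$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. First let $\gamma=0$. On the support of the term with index $j_t$, the envelopes enter $F$ through the convex combination $(1-\beta)H_0+\beta H_t$. Hence the $uu$-block lies between $\mu I$ and $3I$. The $zz$-block is within $10\theta c_\beta\le\frac12$ of $I$. The mixed block has squared norm at most $16c_\beta^2\rho^2\le\mu/8$. It follows that $\frac\mu2I\preceq\nabla^2F\preceq4I$. The terms multiplied by $\gamma$ have Hessians bounded in terms of $m$ alone. So $0\preceq\nabla^2F\preceq5I$ for small $\gamma$.

\textbf{(b)} Let $T_j:=U\cup\{j\}$, where $j$ is an index of $z$. On $\M_{T_j}$ we have $z=\zeta e_j$, and all terms containing $\gamma$ vanish. We claim that
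\begin{equation}\label{eq:values}
\phi(T_j)=0\ \text{ for decoys},\qquad -(t+1)\mu\le\phi(T_{j_t})\le-(t+\tfrac12)\mu .
\end{equation}
For a decoy, $F=\Phi(u)+\frac12(\zeta-1)^2$, which gives the first assertion. For the upper bound, take $\zeta=1$ and the unit vector $u=-m^{-1/2}\sum_iv_{t,i}$, at which $H_t(u)\le-\mu$. For the lower bound, averaging the affine pieces of $G_t$ and using \eqref{eq:moreau} gives $H_t(u)\ge-\mu\|u\|-12\theta\mu$. So $\frac\mu2\|u\|^2+H_t(u)\ge-\mu$. The same inequality holds for $H_0$, and hence for the convex combination appearing in $F$. This proves \eqref{eq:values}.

If $T\in\mathcal S$ omits $r\ge1$ indices of $U$, then on $\M_T$ we have $\|u\|\ge10\sqrt r$, and $z$ has at most $r+1$ nonzeros. There $F\ge\frac{25}2r-\frac12r-10\theta>1$. So $\inf_\Omega F\ge-(K+1)\mu$, whereas $F(x^0)=H_1(0)-\mu\le-\mu$.

Moreover, any $x\in\Omega$ with $F(x)\le\mu/4$ lies in some $\M_{T_j}$ and satisfies $\Phi(u)+\frac12(\zeta-1)^2\le11\theta$. Hence
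\begin{equation}\label{eq:box}
\|u\|\le6,\qquad|\zeta-1|<\tfrac14 ,
\end{equation}
which bounds the diameter.

\textbf{(c)} Let $x$ be $\frac\mu4$-ZCW, with test family $\{B,T\}$.

\emph{Case 1: $B$ omits $r\ge1$ indices of $U$.} Write $\Phi(u)=\chi(\|u\|)$, and note that $\chi'(a)\ge a/2$ for $a\ge10$. Compare $x$ with the point of $\M_B$ having $u=0$ on $B\cap U$ and $z=1$ on $B\setminus U$. This gives
\[
\tfrac14\|u_{B\cap U}\|^2+\tfrac12\|z_{B\setminus U}-\one\|^2\le20\theta+\tfrac\mu4\le21\theta .
\]
So the entries of $x$ exceed $9$ on $B\cap U$, and they lie in $(\frac12,\frac32)$ on the $r+1\ge2$ indices of $B\setminus U$. In particular, the last sum in \eqref{eq:F} vanishes near $x$. The inactive scores are $10\chi'(\|u\|)/\|u\|\ge5$ on $U\setminus B$, and $1$ elsewhere. Thus $T$ arises from $B$ by exchanging an index of $z$ for an index of $U$. The analogous comparison point in $\M_T$ yields
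\[
F(x)-\phi(T)\ge\chi(10\sqrt r)-\chi(10\sqrt{r-1})-\tfrac12-10\theta\ge12-10\theta ,
\]
a contradiction.

\emph{Case 2: $B=T_j$.} By \eqref{eq:values}, $F(x)\le\mu/4$, so \eqref{eq:box} holds. The entries of $x$ on $U$ are at least $4$. Hence $q^*=j$, and $\beta(\cdot-e_j)=1$ near $z$.

If $j$ is a decoy, then $j_1$ has score $1+\gamma$ and all other inactive scores are $1$. So $T=T_{j_1}$, and $F(x)-\phi(T)\ge\frac32\mu$ by \eqref{eq:values}, a contradiction.

If $j=j_t$ with $t<K$, then
\[
H_t(u)-t\mu\le F(x)\le\phi(T_{j_t})+\tfrac\mu4\le-(t+\tfrac14)\mu .
\]
So $\psi(H_t(u)/\mu)=1$, and $j_{t+1}$ is the only inactive index of largest score. Hence $T=T_{j_{t+1}}$, and $F(x)-\phi(T)\ge\mu/2$ by \eqref{eq:values}, again a contradiction. Therefore $j=j_K$.
\end{proof}

\subsubsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:fo}(b)]
List the hidden data up to $j_K$ in the order
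\[
v_{1,1},\dots,v_{1,m},\ j_2,\ v_{2,1},\dots,v_{2,m},\ j_3,\ \dots,\ j_K ,
\]
and call them $\omega_1,\dots,\omega_J$, where $J=(K-1)(m+1)$. We say that $x$ \emph{touches} $j_t$ if $\|z-e_{j_t}\|\le\frac12$. It \emph{touches} $v_{t,i}$ if $\|u\|\le5$ and $|v_{t,i}^\top u|>\rho$. By Hoeffding's inequality, a fixed $x$ touches a given item with probability at most
\[
p_b:=\max\{1/b,\ 2\exp(-b\rho^2/50)\}.
\]
Choose $b$ so large that $J^2p_b\le1/2$.

\textbf{(i) An evaluation reveals one item.} Let $k\le J$, and suppose that $x$ touches none of $\omega_k,\dots,\omega_J$. We claim that $F$ near $x$ is determined by $\omega_1,\dots,\omega_k$.

We may assume that $\|z-e_j\|\le\frac12$ for some $j$, which is then unique. Unless $j$ is $j_1$ or one of the indices listed before $\omega_k$, it is a decoy and $A_j$ is known. So let $j=j_t$ be such an index, and note that $t<K$. If $\|u\|>5$, then $A_j=-t\mu$ near $x$. If $\omega_k$ is $j_{t+1}$ or a later item, then all data in $A_j$ are known.

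There remains the case $\|u\|\le5$ and $\omega_k=v_{t,i}$. For $\|y-u\|\le3\rho$, the $i$th affine piece of $G_t(y)$ is at least $-4\rho-10i\rho$. Each later piece is at most $4\rho-10(i+1)\rho$, which is smaller. So $H_t$ near $u$ is determined by $v_{t,1},\dots,v_{t,i}$. Furthermore, \eqref{eq:moreau} gives $H_t(u)\ge-13m\rho^2>-\mu/8$. Hence the term containing $z_{j_{t+1}}$ vanishes near $x$, and the claim follows.

\textbf{(ii) Simulation.} Fix the random bits of the algorithm, and regard its output as a last query. Answer the $k$th query from $\omega_1,\dots,\omega_k$ by the rule in (i), as if it touched none of $\omega_k,\dots,\omega_J$. In this simulated run, the $k$th query depends only on $\omega_1,\dots,\omega_{k-1}$. So, with probability at least $1-J^2p_b\ge\frac12$, there is no $k\le J$ for which the $k$th query touches one of $\omega_k,\dots,\omega_J$.

On this event the first $J$ simulated and true queries coincide, and none of them touches $\omega_J=j_K$. By Lemma~\ref{lem:hard}(c) and averaging, an algorithm using at most $J-1$ evaluations fails to return a $\frac\mu4$-ZCW point with probability at least $\frac12$ on some instance. Note that $J-1\ge Km/2$.

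\textbf{(iii) Scaling.} Put $a:=LR^2/1125$ and $f(x):=aF(15x/R)$, with the starting point rescaled accordingly. Choose
\[
m:=\bigl\lfloor\sqrt{a\theta/(4\eps)}\bigr\rfloor,\qquad K:=\min\bigl\{m^2,\lfloor\Delta/(16\eps)\rfloor\bigr\}.
\]
For small $c$ we have $K\ge2$ and $4\eps\le a\mu\le16\eps$. By Lemma~\ref{lem:hard}, $f$ satisfies Assumptions~\ref{ass:gap} and~\ref{ass:cvx}. Its $\eps$-ZCW points rescale to $\frac\mu4$-ZCW points of $F$. Finally, $K$ and $m$ are at least absolute multiples of $\Delta'/\eps$ and $R\sqrt{L/\eps}$, respectively. So $Km/2\ge c\Gamma$ for small $c$.
\end{proof}

\section{Summary and Conclusion}

One truncation probe per iteration removes the full-support restriction and the support-hitting hypothesis from the convergence theorem of \cite{KSB}. It also strengthens the conclusion from almost sure ZCW stationarity to full-CW stationarity on every run. With uniform random probes, the same method attains the optimal oracle complexity for both conditions on every nontrivial sparse symmetric set. For smooth convex objectives, an accelerated inner solver gives the optimal dimension-free gradient complexity $\eps^{-3/2}$ for $\eps$-ZCW points.

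These are worst-case oracle results, and we make no claim about numerical performance. The hard instances are not quadratic, so the lower bounds do not apply to least squares problems given explicitly by their data. The optimal gradient complexity for fixed $n$ and $s$ is also not determined here.

\end{document}
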